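# The topological series for the Helmholtz equation with arbitrary holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the planar Helmholtz equation at a fixed wave number, with a Dirichlet condition on an arbitrary compact subset $K$ of a fixed interior region. When the logarithmic capacity of $K$ is small enough, the field is shown to be the sum of an explicit series. Its $n$th term is a homogeneous polynomial of degree $n$ in the equilibrium measure of $K$. Away from that region, the remainder is estimated at every order, uniformly in $K$. The constant in this estimate grows factorially with the order and, under a nondegeneracy condition, it is optimal up to a polynomial factor. Smooth cost functions observed away from the region inherit an expansion to all orders, which begins with the topological gradient.

**Key words.** topological asymptotic, topological gradient, Helmholtz equation, logarithmic capacity, equilibrium measure, adjoint equation

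**AMS subject classifications.** 49Q10, 49Q12, 35J05, 35C20, 31A15

## 1. Introduction

Topological optimization decides where to perforate a domain by measuring how a cost function reacts to a small hole. For a waveguide governed by the planar Helmholtz equation, Samet, Amstutz, and Masmoudi [19, Theorem 3.6] proved that a Dirichlet disc of center $x$ and radius $\varepsilon$ changes the cost by

$$\frac{2\pi}{|\log\varepsilon|}\,g(x)+o\Big(\frac1{|\log\varepsilon|}\Big),\qquad g=\Re(up). \tag{1.1}$$

Here $u$ is the direct state and $p$ is the conjugate of their adjoint state. The remainder in (1.1) decays very slowly. Moreover, the formula describes one disc, whereas an optimization step removes many pieces at once, with no control on their sizes or mutual distances.

Much more is known when the geometry is prescribed. Pommier and Samet [17] extended (1.1) to a dilated hole of general shape. Complete expansions for such holes are found in [14], and the logarithmic terms were summed by Ward, Henshaw, and Keller [21]. Convergent series in the dilation parameter and its logarithm are obtained in [1, 10]. Christiansen and Datchev [8] obtain such series for low frequency scattering by any fixed nonpolar compact set. Several holes are treated in [3, 6, 13] under conditions on their shapes and separation. Sturm [20] gives second order expansions for several perturbations of a source term.

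For general sets, the known expansions have low order. Courtois [9] studied the first variation of eigenvalues with respect to capacity, and McGillivray [15] expanded the ground state to second order. Bonnetier, Dapogny, and Vogelius [4] found a representation of the first term when a boundary condition is changed on a general small set. To our knowledge, no expansion to all orders has been proved uniformly over all sets of small capacity.

We prove such an expansion and show that it converges. Let $K$ be a compact subset of a fixed interior region, with logarithmic capacity $c(K)>0$ and equilibrium probability measure $\nu_K$. For a fixed length $R$ larger than the diameter of the domain, set

$$t=t(K)=\frac{2\pi}{\log(R/c(K))},\qquad \mu_K=t\,\nu_K. \tag{1.2}$$

Suppose that $t$ is small enough and that the cost $j$ is the real part of a linear functional of the field, observed away from that region. Then

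$$j(K)-j(\emptyset)=\sum_{n=1}^\infty\Re\int p\;T_{\mu_K}^{\,n-1}u\;d\mu_K, \tag{1.3}$$

where $T_\mu$ is an explicit integral operator depending linearly on $\mu$. The error after $N$ terms is at most

$$C\,(N+1)^{3/2}\,(N+1)!\,\Big(\frac t{4\pi}\Big)^{N+1},$$

with $C$ independent of $K$ and $N$. For $N\ge4\pi/t$ it is also at most $C\,c(K)^2\log^2(R/c(K))$. In general, neither the factorial nor the number $4\pi$ can be improved. The field itself and nonlinear costs are treated as well.

The set $K$ may have infinitely many components, cracks, cavities, or fractal parts, and it need not concentrate near a point. It enters (1.3) only through $\mu_K$, which depends neither on the wave number nor on the data. We do not track the dependence of the constants on the wave number or on the distance to the outer boundary.

Several tools are borrowed. The first kind equation on an arbitrary compact scatterer is known; see [7] and its references. We solve it by Richardson's iteration, written with the classical subtraction of the singularity. The equilibrium measure was used as a weight for approximating Dirichlet conditions by Brasche and Demuth [5]. Convergence rests on Ritt's resolvent condition [11, 16]. The main new ingredient is the uniform estimate of the iterates in section 3.2.

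Section 2 contains the abstract iteration. Section 3 applies it to the waveguide problem and ends with the main results, Theorems 3.5 and 3.6. Section 4 gives applications and proves optimality. Two technical points are deferred to section 5.

## 2. An iterated adjoint method

Let $X$ be a complex Hilbert space, let $P$ and $B$ be bounded operators on $X$, and put $A=I-P(I+B)$.

*Hypothesis 1.* The operator $P$ is self-adjoint, $0\le P\le I$, and $\|B\|\le1/2$.

*Hypothesis 2.* There is a bilinear form $b$ on $X$ such that $|b(\sigma,\sigma')|\le\frac32\|\sigma\|\|\sigma'\|$ and $b(A\sigma,\sigma')=b(\sigma,A\sigma')$.

**Lemma 2.1.** *Under Hypothesis 1, $\|A^n\|\le16e$ for all $n\ge0$, and $A^n\sigma\to0$ whenever $\sigma\perp\ker P$.*

*Proof.* For $|z|>1$ and $0\le s\le1$ we have $|z-1+s|>s$, hence $|z-1|\le2|z-1+s|$. The spectral theorem gives

$$\|(z-I+P)^{-1}P\|\le1,\qquad\|(z-I+P)^{-1}\|\le2/|z-1|.$$

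Since $z-A=(z-I+P)\big(I+(z-I+P)^{-1}PB\big)$, we obtain Ritt's condition $\|(z-A)^{-1}\|\le4/|z-1|$.

We conclude by the usual contour argument (cf. [11]). With $r=1+1/(n+1)$,

$$(n+1)A^n=\frac1{2\pi i}\int_{|z|=r}z^{n+1}(z-A)^{-2}\,dz.$$

The first assertion follows from $r^{n+1}\le e$ and

$$\int_{|z|=r}\frac{|dz|}{|z-1|^{2}}=\frac{2\pi r}{r^2-1}\le2\pi(n+1).$$

Next, $(I-A)(z-A)^{-2}=(z-A)^{-1}-(z-1)(z-A)^{-2}$ has norm at most $20/|z-1|$. The same formula therefore gives $\|A^n(I-A)\|=O(n^{-1}\log n)$. Thus $A^n\to0$ strongly on the closure of the range of $I-A$. Since $I+B$ is invertible, this closure is $(\ker P)^\perp$. ∎

The iterations can be shared between a direct and an adjoint variable. This is what will produce the sharp constant.

**Theorem 2.2.** *Under Hypotheses 1 and 2, if $m+n\le N$, then*

$$|b(A^N\sigma,\sigma')|\le24e\,\|A^m\sigma\|\,\|A^n\sigma'\|.$$

*Proof.* Write $b(A^N\sigma,\sigma')=b(A^{N-m-n}A^m\sigma,A^n\sigma')$ and apply Lemma 2.1. ∎

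## 3. The waveguide problem

We work in the setting of [19]. The bounded connected domain $\Omega\subset\mathbb R^2$ has a regular boundary, made of a metallic part $\Gamma_0$ and a nonempty relatively open union of ports $\Gamma_1$. The wave number satisfies $k\ne0$ and $\Im k\ge0$. On $\mathcal V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_0\}$ we use the symmetric *bilinear* form

$$a(v,w)=\int_\Omega(\nabla v\cdot\nabla w-k^2vw)\,dx-ik\int_{\Gamma_1}vw\,ds.$$

All duality brackets are bilinear too. The form $a$ is a compact perturbation of a coercive form and has trivial kernel [19, Lemmas 5.2 and 5.3]. Hence there is an isomorphism $G:\mathcal V'\to\mathcal V$ with $a(Gf,v)=\langle f,v\rangle$, and $G$ is symmetric. The excitation $h\in\mathcal V'$ vanishes on $H^1_0(\Omega)$, and the direct state is $u=Gh$.

Fix a compact design region $Q\subset\Omega$ and an open observation region $\Omega_0\subset\Omega$ with $\overline{\Omega_0}\cap Q=\emptyset$. For instance, $\Omega_0$ may be a strip along the boundary. Fix also $R>\operatorname{diam}\Omega$ and a smooth open set $D\supset Q$ with $\overline D\subset\Omega\setminus\overline{\Omega_0}$. Below, $C$ and $t_0$ denote positive constants depending only on these data. They never depend on the hole or on the order of the expansion.

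We write $\|f\|_{\rm Lip}$ for the sum of the supremum and the Lipschitz constant of $f$ on $\overline D$. For a continuous linear form $L$ on $H^1(\Omega_0)$, the adjoint state is $p=-GL$. Both $u$ and $p$ solve the homogeneous Helmholtz equation near $\overline D$, so

$$\|u\|_{\rm Lip}\le C,\qquad\|p\|_{\rm Lip}\le C\|L\|. \tag{3.1}$$

For a compact set $K\subset Q$, let $\mathcal V_K$ be the closure in $\mathcal V$ of the functions vanishing near $K$. The perforated problem is

$$u_K\in\mathcal V_K,\qquad a(u_K,v)=\langle h,v\rangle\quad\forall v\in\mathcal V_K. \tag{3.2}$$

If $c(K)=0$, then $u_K=u$. We assume from now on that $c(K)>0$ and use the notation (1.2).

### 3.1. Reduction to the hole

Put $E(x)=\frac1{2\pi}\log(R/|x|)$, write $E\sigma=E*\sigma$, and let $V=E\mu_K$. Sobolev functions are identified with their quasi-continuous representatives, and "q.e." means outside a set of zero capacity. We use three classical facts.

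- Frostman's theorem: $V\le1$ everywhere and $V=1$ q.e. on $K$ [18, Theorem 3.3.4]. Also $V>0$ in $\Omega$, by the choice of $R$.
- A positive compactly supported measure of finite energy belongs to $H^{-1}(\mathbb R^2)$, charges no set of zero capacity, and acts on $H^1$ functions by integration [2, 12].
- A function of $\mathcal V$ belongs to $\mathcal V_K$ if and only if it vanishes q.e. on $K$ [2, Theorem 9.1.3].

Let $X$ be the space of distributions of $H^{-1}(\mathbb R^2)$ supported in $K$. It is the annihilator of $\mathcal V_K$. Consequently, $f\in H^1(D)$ vanishes q.e. on $K$ if and only if $\langle\sigma,f\rangle=0$ for all $\sigma\in X$. We equip $X$ with

$$(\sigma,\sigma')_E=\langle\overline{\sigma'},E\sigma\rangle.$$

Section 5.1 shows that this is an inner product, whose norm is equivalent to that of $H^{-1}$ uniformly in $K$. It also shows that $G$ has a kernel

$$G(x,y)=E(x-y)+S(x,y),$$

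where $S$ is symmetric and of class $C^1$ near $\overline D\times\overline D$, and that the operator $S=G-E$ satisfies

$$\|S\sigma\|_{\rm Lip}\le C\|\sigma\|_E\qquad\forall\sigma\in X. \tag{3.3}$$

Define $B:X\to X$ by $(B\sigma,\sigma')_E=\langle\overline{\sigma'},S\sigma\rangle$. Then $G\sigma=E(I+B)\sigma$ q.e. on $K$.

**Proposition 3.1.** *If $t\le t_0$, then $\|B\|\le1/2$. For each $f\in H^1(D)$ there is a unique $\sigma[f]\in X$ such that $G\sigma[f]=f$ q.e. on $K$, and*

$$\|\sigma[f]\|_E\le C\|f\|_{H^1(D)}. \tag{3.4}$$

*Problem (3.2) has the unique solution $u_K=u-G\sigma[u]$.*

*Proof.* Since $\|\mu_K\|_E^2=t$, we have $\|V\|_{H^1(D)}\le C\sqrt t$. If $f$ is Lipschitz, then $f=Vf$ q.e. on $K$, so

$$|\langle\sigma,f\rangle|=|\langle\sigma,Vf\rangle|\le C\sqrt t\,\|\sigma\|_E\|f\|_{\rm Lip}.$$

With (3.3), this gives $\|B\|\le C\sqrt t$.

The condition defining $\sigma[f]$ reads $((I+B)\sigma,\sigma')_E=\langle\overline{\sigma'},f\rangle$ for all $\sigma'\in X$. This yields existence, uniqueness, and (3.4). Finally, $w\in\mathcal V$ solves (3.2) exactly when $h-a(w,\cdot)\in X$ and $w=0$ q.e. on $K$. ∎

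**Proposition 3.2.** *Let $t\le t_0$. Hypotheses 1 and 2 hold with*

$$P\sigma=(E\sigma)\mu_K,\qquad A\sigma=\sigma-(G\sigma)\mu_K,\qquad b(\sigma,\sigma')=\langle\sigma,G\sigma'\rangle.$$

*Moreover, $\sigma[u]\perp\ker P$.*

*Proof.* Write $\mu=\mu_K$. For $f\in L^2(\mu)$,

$$\iint E(x-y)|f(x)||f(y)|\,d\mu\,d\mu\le\int V|f|^2d\mu\le\int|f|^2d\mu.$$

So $f\mapsto f\mu$ is a contraction from $L^2(\mu)$ into $X$. Its adjoint is $\sigma\mapsto E\sigma$. Hence $P$ is self-adjoint, $0\le P\le I$, and $(P\sigma,\sigma)_E=\int|E\sigma|^2d\mu$.

The identity $G\sigma=E(I+B)\sigma$ on $K$ gives $A=I-P(I+B)$ and the bound on $b$. The form $b$ is symmetric, and so is

$$b(A\sigma,\sigma')=b(\sigma,\sigma')-\int G\sigma\,G\sigma'\,d\mu.$$

This proves Hypothesis 2. The last assertion is proved in section 5.2. ∎

### 3.2. Estimates of the iterates

Let $\mu=t\nu$, where $t>0$ and $\nu$ is any probability measure on $Q$, and set $\tau=t/(2\pi)$. For a Hölder continuous function $\phi$ on $\overline D$, define

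$$T_\mu\phi(x)=\int E(x-y)\big(\phi(x)-\phi(y)\big)\,d\mu(y)-\int S(x,y)\phi(y)\,d\mu(y). \tag{3.5}$$

The first integrand is taken to be zero when $x=y$. We write $T=T_\mu=T_0+T_1$ according to the two terms. Then

$$\|T_1\phi\|_{\rm Lip}\le C\tau\sup|\phi|. \tag{3.6}$$

The operator $T$ is symmetric, because

$$\int\psi\,T\phi\,d\mu=\iint\Big[\tfrac12E(x-y)\big(\phi(x)-\phi(y)\big)\big(\psi(x)-\psi(y)\big)-S(x,y)\psi(x)\phi(y)\Big]d\mu\,d\mu. \tag{3.7}$$

Put $R_1=2eR$ and, for $0<r\le R_1$,

$$\Lambda(r)=\log(R_1/r),\qquad\omega_n(r)=\int_0^r\Lambda(s)^n\,ds.$$

The function $\omega_n$ is nondecreasing and $\omega_n(r)/r$ is nonincreasing. Furthermore,

$$\Lambda^j\omega_n\le\omega_{n+j},\qquad\omega_n(R_1)=R_1\,n!,\qquad\int_0^{R_1}\omega_n(r)\frac{dr}r=R_1(n+1)!. \tag{3.8}$$

We say that $\phi$ has modulus $\omega$ if $|\phi(x)-\phi(x')|\le\omega(|x-x'|)$ on $\overline D$.

**Lemma 3.3.** *If $\phi$ has modulus $\omega_n$, then $T_0\phi$ has modulus $\tau\omega_{n+1}$, and $\sup|T_0\phi|\le\tau R_1(n+1)!$.*

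*Proof.* Let $q(x,y)=\log(R/|x-y|)(\phi(x)-\phi(y))$, so that $T_0\phi=\tau\int q(\cdot,y)\,d\nu(y)$. By (3.8), $|q(x,y)|\le\omega_{n+1}(|x-y|)$, which gives the bound on the supremum.

Fix $x\ne x'$ and $y$, and put $d=|x-x'|$. Exchanging $x$ and $x'$ if necessary, assume that $\rho:=|x'-y|\le|x-y|$. Then $d/2\le|x-y|\le\rho+d$. We have

$$q(x,y)-q(x',y)=\log\frac R{|x-y|}\big(\phi(x)-\phi(x')\big)-\log\frac{|x-y|}\rho\big(\phi(x')-\phi(y)\big),$$

the last term being zero if $\rho=0$. Therefore

$$|q(x,y)-q(x',y)|\le\log(2R/d)\,\omega_n(d)+\log(1+d/\rho)\,\omega_n(\rho).$$

If $\rho\ge d$, the last term is at most $d\,\omega_n(\rho)/\rho\le\omega_n(d)$. If $\rho<d$, it is at most $\int_0^\rho\log(2d/s)\Lambda(s)^nds$. In both cases it is bounded by $\int_0^d\log(ed/s)\Lambda(s)^nds$.

Since $\log(2R/d)+\log(ed/s)=\Lambda(s)$, we get $|q(x,y)-q(x',y)|\le\omega_{n+1}(d)$. It remains to integrate in $y$. ∎

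**Proposition 3.4.** *Let $\|f\|_{\rm Lip}\le1$ and $n\ge0$. Then $T^nf$ has modulus $C_n\tau^n\omega_n$, with $C_n$ independent of $f$ and $\mu$, and*

$$\sup|T^nf|\le C\,n!\,\tau^n. \tag{3.9}$$

*If $\mu=\mu_K$, then also*

$$\|T^nf\|_{H^1(D)}\le C\sqrt{n+1}\;n!\,\tau^n. \tag{3.10}$$

*Proof. Step 1: the operator $T_0$.* Set $\phi_n=T_0^nf$. By Lemma 3.3, $\phi_n$ has modulus $\tau^n\omega_n$ and $\sup|\phi_n|\le Cn!\tau^n$.

Let $\mu=\mu_K$. Then $\phi_{m+1}=V\phi_m-E(\phi_m\mu)$. By induction, all $\phi_m$ belong to $H^1(D)$, and

$$\nabla\phi_{m+1}=V\nabla\phi_m+F_m,\qquad F_m(x)=\int\nabla E(x-y)\big(\phi_m(x)-\phi_m(y)\big)d\mu(y).$$

Hence, for $n\ge1$,

$$\nabla\phi_n=V^n\nabla f+\sum_{m=0}^{n-1}V^{n-1-m}F_m. \tag{3.11}$$

Jensen's inequality and the modulus of $\phi_m$ give

$$V(x)^j\le\tau^j\int\Lambda(|x-z|)^jd\nu(z),\qquad|F_m(x)|\le\tau^{m+1}\int\frac{\omega_m(|x-y|)}{|x-y|}d\nu(y).$$

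For nonnegative nonincreasing functions $\alpha,\beta$ one has $\alpha(r')\beta(r)\le(\alpha\beta)(r)+(\alpha\beta)(r')$. We apply this to $\Lambda^{n-1-m}$ and $\omega_m(r)/r$. With (3.8), we find

$$V(x)^{n-1-m}|F_m(x)|\le2\tau^n\int\frac{\omega_{n-1}(|x-y|)}{|x-y|}\,d\nu(y).$$

By Minkowski's inequality and (3.8), the $L^2(D)$ norm of the right-hand side is at most

$$C\tau^n\Big(\int_0^{R_1}\omega_{n-1}(r)^2\frac{dr}r\Big)^{1/2}\le C\tau^n\sqrt{(n-1)!\,n!}.$$

In the same way,

$$\|V^n\|_{L^2(D)}\le C\tau^n\Big(\int_0^{R_1}\Lambda(r)^{2n}r\,dr\Big)^{1/2}\le C\tau^n\sqrt{4^{-n}(2n)!}\le C\tau^nn!.$$

Inserting these bounds into (3.11) proves (3.10) with $T_0$ in place of $T$.

*Step 2: the operator $T$.* For $n\ge1$ we use

$$T^nf=T_0^nf+\sum_{m=0}^{n-1}T_0^{\,n-1-m}\,T_1T^mf, \tag{3.12}$$

together with the elementary inequality $\sum_{m=0}^{n-1}m!\,(n-1-m)!\le3(n-1)!$.

Put $\beta_n=\sup|T^nf|/(n!\tau^n)$. By (3.6), Step 1 applies to each function $T_1T^mf$, and (3.12) gives

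$$\beta_n\le C+\frac{C}n\max_{m<n}\beta_m.$$

For $n\ge2C$ this implies $\beta_n\le\max(2C,\max_{m<n}\beta_m)$. The sequence is thus bounded, which is (3.9).

Taking the $H^1(D)$ norm in (3.12), we now obtain

$$\|T^nf\|_{H^1(D)}\le C\sqrt{n+1}\,\tau^n\Big(n!+\sum_{m<n}m!\,(n-1-m)!\Big),$$

and (3.10) follows. The assertion on the modulus also follows from (3.12), since $\omega_m\le\omega_n$ on $[0,R]$ for $m\le n$. ∎

### 3.3. The asymptotic expansion

For $n\ge1$ and $N\ge0$, define

$$u_n(\mu)=-\int G(\cdot,y)\,T_\mu^{\,n-1}u(y)\,d\mu(y),\qquad U_N=u+\sum_{n=1}^Nu_n(\mu_K).$$

The map $\mu\mapsto u_n(\mu)\in H^1(\Omega_0)$ is a homogeneous polynomial of degree $n$, built from the unperforated problem alone. The symmetry of $G$ gives

$$L(u_n(\mu))=\int p\,T_\mu^{\,n-1}u\,d\mu. \tag{3.13}$$

**Theorem 3.5.** *There are $t_0,C>0$ such that the following holds for every compact set $K\subset Q$ with $0<t=t(K)\le t_0$.*

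(i) *The series converges to the exact field: $U_N\to u_K$ in $H^1(\Omega)$ as $N\to\infty$.*

(ii) *For every $N\ge0$,*

$$\|u_K-U_N\|_{H^1(\Omega_0)}\le C\,(N+1)^{3/2}\,(N+1)!\,\Big(\frac t{4\pi}\Big)^{N+1}.$$

(iii) *For every $N\ge4\pi/t$,*

$$\|u_K-U_N\|_{H^1(\Omega_0)}\le C\,c(K)^2\log^2\big(R/c(K)\big).$$

*Proof.* Write $\mu=\mu_K$. Let $\phi\in H^1(D)$ be Hölder continuous on $\overline D$. Then $T\phi=V\phi-G(\phi\mu)$, so $T\phi=\phi-G(\phi\mu)$ q.e. on $K$. By the uniqueness in Proposition 3.1,

$$\sigma[T\phi]=\sigma[\phi]-\phi\mu=A\sigma[\phi].$$

Proposition 3.4 allows us to iterate this identity, starting from $u$ or from $p$. We obtain

$$A^N\sigma[u]=\sigma[T^Nu]=\sigma[u]-\sum_{n<N}(T^nu)\mu,\qquad u_K-U_N=-GA^N\sigma[u]. \tag{3.14}$$

Assertion (i) follows from Lemma 2.1 and Proposition 3.2.

Let $L$ be a linear form on $H^1(\Omega_0)$ with $\|L\|\le1$, and let $p$ be its adjoint state. By (3.14),

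$$L(u_K-U_N)=\langle A^N\sigma[u],p\rangle=b(A^N\sigma[u],\sigma[p]).$$

We apply Theorem 2.2, then (3.4), (3.10), and (3.1), and we take the supremum over $L$. For $m+n\le N$, this gives

$$\|u_K-U_N\|_{H^1(\Omega_0)}\le C\sqrt{(m+1)(n+1)}\;m!\,n!\,\tau^{m+n}. \tag{3.15}$$

Choose $m=\lfloor N/2\rfloor$ and $n=N-m$. Then $m!\,n!\le C\sqrt{N+1}\,2^{-N}N!$. Since $\tau/2=t/(4\pi)$,

$$\|u_K-U_N\|_{H^1(\Omega_0)}\le C(N+1)^{3/2}N!\,(t/4\pi)^N. \tag{3.16}$$

With the same $m$ and $n$, formulas (3.7) and (3.13) give $L(u_{N+1}(\mu))=\int T^mu\,T^np\,d\mu$. By (3.9),

$$\|u_{N+1}(\mu)\|_{H^1(\Omega_0)}\le C\sqrt{N+1}\,N!\,(t/4\pi)^{N+1}. \tag{3.17}$$

Write $u_K-U_N=u_{N+1}(\mu)+(u_K-U_{N+1})$. Assertion (ii) follows from (3.17) and from (3.16) at order $N+1$.

For (iii), put $\ell=1/\tau=\log(R/c(K))$. We may assume that $\ell\ge1$. Since $N\ge2\ell$, we can take $m=n=\lfloor\ell\rfloor$ in (3.15). Stirling's formula gives $\sqrt{m+1}\,m!\,\ell^{-m}\le C\ell e^{-\ell}$, and $e^{-\ell}=c(K)/R$. ∎

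Consider now a cost $j(K)=J(u_K)$, with $J:H^1(\Omega_0)\to\mathbb R$. Derivatives of $J$ are real Fréchet derivatives. When $J'(u)$ exists, we write $J'(u)=\Re L$ with $L$ complex linear, we let $p$ be the adjoint state of $L$, and we put $g=\Re(up)$.

**Theorem 3.6.** *The following statements hold for compact sets $K\subset Q$ with $0<t=t(K)\le t_0$. The remainders are uniform in $K$ as $t\to0$.*

(i) *If $J$ is differentiable at $u$, then $j(K)-j(\emptyset)=\int g\,d\mu_K+o(t)$.*

(ii) *If $J$ is of class $C^{N+1}$ near $u$, then*

$$j(K)-j(\emptyset)=\sum_{n=1}^Nj_n(\mu_K)+O(t^{N+1}),$$

*where $j_n$ is the homogeneous polynomial of degree $n$ given by*

$$j_n(\mu)=\sum_{r=1}^n\frac1{r!}\sum_{\substack{n_1+\dots+n_r=n\\ n_i\ge1}}J^{(r)}(u)\big(u_{n_1}(\mu),\dots,u_{n_r}(\mu)\big).$$

(iii) *If $J$ is Lipschitz on bounded sets, then $J(U_N)\to j(K)$ for each $K$. The error $|j(K)-J(U_N)|$ satisfies the bounds of Theorem 3.5(ii) and (iii), with $C$ depending also on $J$. In particular, (1.3) holds when $J=\Re L$.*

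*Proof.* By Theorem 3.5(ii) and (3.17), we have in $H^1(\Omega_0)$, for each fixed $N$,

$$u_K-u=\sum_{n=1}^Nu_n(\mu_K)+O(t^{N+1}),\qquad u_n(\mu_K)=O(t^n).$$

Taking $N=1$ and using (3.13), we get (i). Inserting the expansion into Taylor's formula, we get (ii).

By (3.14) and Lemma 2.1, all the functions $u_K$ and $U_N$ lie in one bounded subset of $\mathcal V$. Hence (iii) follows from Theorem 3.5 and (3.13). ∎

The first two terms are

$$j_1(\mu)=\int g\,d\mu,\qquad j_2(\mu)=\Re\int p\,T_\mu u\,d\mu+\tfrac12J''(u)\big(u_1(\mu),u_1(\mu)\big).$$

Formula (3.7) displays the interaction between the parts of the hole. Its kernel is continuous, so $j_2$ does not blow up when two parts approach each other.

## 4. Applications

### 4.1. A single hole

Let $x$ be interior to $Q$ and let $K=x+\varepsilon K_1$, where $K_1$ is compact and $c(K_1)>0$. Then $t\sim2\pi/|\log\varepsilon|$ and $\nu_K\to\delta_x$. Theorem 3.6(i) reduces to (1.1).

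At the Dirac mass $\mu=t\delta_x$, the terms (3.13) form a geometric sequence. For small $t$ their sum is

$$\frac{t\,u(x)p(x)}{1+t\,S(x,x)},$$

which is the familiar summed logarithmic term (cf. [14, 21]). Keeping $\mu_K$ in place of $t\delta_x$ gives the exact value.

### 4.2. The best perforation of given capacity

The condition $g\ge0$ is necessary for optimality, by (1.1). Uniformity in $K$ makes its strict form sufficient against all perforations of small capacity.

**Corollary 4.1.** *Let $Q$ be the closure of a Lipschitz open set, and let $J$ be of class $C^2$ near $u$. As $t\to0$,*

$$\inf\{j(K):K\subset Q\text{ compact},\ t(K)=t\}=j(\emptyset)+t\min_Qg+O(t^2).$$

*If $g>0$ on $Q$, every compact subset of $Q$ with small enough positive capacity increases the cost.*

*Proof.* Theorem 3.6(ii) and $\int g\,d\mu_K\ge t\min_Qg$ give the lower bound. For the upper bound, take a closed disc of radius $\varepsilon=Re^{-2\pi/t}$ contained in $Q$, at distance $O(\varepsilon)$ from a minimizer of $g$. ∎

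### 4.3. Two holes, and optimality of the remainder

The coefficient of $t^{N+1}$ in Theorem 3.5(ii) is of order $N^3(N/4\pi e)^N$. Two discs show that only the factor $N^3$ could be improved.

**Proposition 4.2.** *Let $J=\Re L$. Assume that*

$$\gamma:=\Re\big(\partial_\xi u(x_0)\,\partial_\xi p(x_0)\big)\ne0$$

*for some interior point $x_0$ of $Q$ and some unit vector $\xi$. For large $N$, put $d=Re^{-N/2}$ and $x_\pm=x_0\pm d\xi/2$. Let $K_\varepsilon$ be the union of the closed discs of radius $\varepsilon$ centered at $x_\pm$. Then*

$$\lim_{\varepsilon\to0}\frac{j(K_\varepsilon)-J(U_N)}{t(K_\varepsilon)^{N+1}}=\frac{R^2}4\Big(\frac N{4\pi e}\Big)^N\big(\gamma+O(1/N)\big).$$

*Proof.* As $\varepsilon\to0$, we have $t(K_\varepsilon)\to0$. By symmetry, $\nu_\varepsilon:=\nu_{K_\varepsilon}$ converges weakly to $\nu=\frac12(\delta_{x_+}+\delta_{x_-})$. By Theorem 3.5(ii) at order $N+1$, the quotient equals $\Re\int p\,T_{\nu_\varepsilon}^Nu\,d\nu_\varepsilon+o(1)$.

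For each $m$, the functions $T^m_{\nu_\varepsilon}u$ have a common modulus $C_m\omega_m$, and $\Lambda(r)\omega_m(r)\to0$ as $r\to0$. If these functions converge uniformly, then the integrands in (3.5) converge uniformly on $\overline D\times Q$ to continuous functions. By induction, $T^m_{\nu_\varepsilon}u\to T^m_\nu u$ uniformly. The limit sought is thus the real part of $I_N=\int p\,T_\nu^Nu\,d\nu$.

Write $\phi(x_\pm)=\phi^s\pm\phi^a$, so that $\int\phi\psi\,d\nu=\phi^s\psi^s+\phi^a\psi^a$. We have $E(x_+-x_-)=N/(4\pi)$, and $S$ is symmetric and $C^1$. In the coordinates $(\phi^s,\phi^a)$, the operator $T_\nu$ therefore has the symmetric matrix

$$\begin{pmatrix}\alpha&\beta\\ \beta&\frac N{4\pi}+O(d)\end{pmatrix},\qquad\alpha=O(1),\quad\beta=O(d).$$

For large $N$ its eigenvalues are $\lambda_1=N/(4\pi)+O(d)$ and $\lambda_0=O(1)$. The corresponding eigenvectors are $(\theta,1)$ and $(1,-\theta)$, where $\theta=\beta/(\lambda_1-\alpha)=O(d/N)$. Hence

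$$I_N=\frac{\lambda_1^N\,(u^a+\theta u^s)(p^a+\theta p^s)}{1+\theta^2}+O(C^N).$$

Now $u^a=\frac d2\partial_\xi u(x_0)+O(d^2)$, and likewise for $p$. Also $\lambda_1^N=(N/4\pi)^N(1+O(d))$ and $d^2=R^2e^{-N}$. The term $O(C^N)$ is absorbed in the stated error. ∎

The hypothesis is easily met. If $\Omega_0$ is a boundary strip and $L=-\zeta h$ on $\mathcal V$, then $p=\zeta u$. For a suitable $\zeta\in\mathbb C$, the hypothesis then holds at any given interior point of $Q$ where $\nabla u\ne0$.

Under this hypothesis, the series (1.3) converges for each $K$ of small capacity, but no bound $C^{N+1}t^{N+1}$ on its remainder holds uniformly in $K$ and $N$.

## 5. Appendix

### 5.1. The energy norm and the Green function

Choose an open disc containing $\overline\Omega$, of radius $\rho<R$. Let $\lambda$ be the uniform probability measure on its boundary. On the closed disc, $E\lambda$ equals the constant $\kappa=\frac1{2\pi}\log(R/\rho)>0$.

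For $\sigma\in X$, put $m=\langle\sigma,1\rangle$ and $\sigma_0=\sigma-m\lambda$. Since $\sigma_0$ has zero mass, $E\sigma_0=O(|x|^{-1})$ and $\nabla E\sigma_0=O(|x|^{-2})$ at infinity. Integration by parts gives

$$\langle\overline\sigma,E\sigma\rangle=\|\nabla E\sigma_0\|^2_{L^2(\mathbb R^2)}+\kappa|m|^2\ge\|\sigma_0\|_{H^{-1}}^2+\kappa|m|^2\ge C^{-1}\|\sigma\|^2_{H^{-1}}.$$

The reverse inequality follows from the continuity of $E$ from $H^{-1}$ distributions supported in $Q$ into $H^1(\Omega)$.

Next, $-\Delta S\sigma=k^2G\sigma\in H^1(\Omega)$. Interior regularity bounds $S\sigma$ in $H^3$ near $\overline D$ by $C\|\sigma\|_E$, and the Sobolev embedding gives (3.3).

Finally, let $\Phi(x)=-\frac14Y_0(k|x|)$, a fundamental solution of $-\Delta-k^2$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\overline D$. For $y$ near $\overline D$, the kernel of $G$ is

$$G(\cdot,y)=\chi\,\Phi(\cdot-y)+G\big([\Delta,\chi]\Phi(\cdot-y)\big),$$

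as one checks by applying $-\Delta-k^2$. The last term depends smoothly on $y$ in $\mathcal V$, and it is smooth in both variables near $\overline D\times\overline D$. The series of $Y_0$ shows that $\Phi-E$ is $C^1$. Hence $S$ is $C^1$ there, and it is symmetric because $G$ is.

### 5.2. The orthogonality condition

We prove that $\sigma[u]\perp\ker P$. An argument is needed because $\mu=\mu_K$ does not charge all of $K$. For example, it ignores the interior of $K$ and the walls of enclosed cavities.

Set

$$w=1-V,\qquad Z=\{x\in D:w(x)=0\},\qquad\eta_\delta=(1-w/\delta)_+\quad(0<\delta\le1/2).$$

Since $V\le\tau\log(R/\operatorname{dist}(\cdot,K))$, the functions $\eta_\delta$ are supported in a fixed compact subset of $D$ when $t_0$ is small. They equal $1$ q.e. on $K$. Also $|Z|\le\|V\|^2_{L^2(D)}\le Ct$.

The proof of the next lemma is the standard derivation of a Hardy inequality from a positive harmonic function.

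**Lemma 5.1.** *If $v\in H^1(D)$ vanishes $\mu$-a.e., then $\eta_\delta v\in H^1_0(D)$. As $\delta\to0$, these functions converge in $H^1_0(D)$ to $\mathbf 1_Zv$, whose gradient is $\mathbf 1_Z\nabla v$.*

*Proof.* Let $\psi=\min(|v|,M)$. Test $-\Delta V=\mu$ with $\psi^2\eta_\delta$, which vanishes $\mu$-a.e. Since $\nabla V=\delta\nabla\eta_\delta$ a.e. on $\{w<\delta\}$,

$$\int\psi^2|\nabla\eta_\delta|^2=-2\int\eta_\delta\,\psi\,\nabla\psi\cdot\nabla\eta_\delta.$$

Moreover, $\nabla\eta_\delta=0$ a.e. outside $\{0<w<\delta\}$. We apply the Cauchy–Schwarz inequality and let $M\to\infty$:

$$\int|v|^2|\nabla\eta_\delta|^2\le4\int_{\{0<w<\delta\}}|\nabla v|^2.$$

The right-hand side tends to zero with $\delta$, while $\eta_\delta\to\mathbf 1_Z$ boundedly. The lemma follows. ∎

Apply the lemma first to $u_K$. Each $\eta_\delta u_K$ vanishes q.e. on $K$, so the limit $z=\mathbf 1_Zu_K$ belongs to $\mathcal V_K\cap H^1_0(D)$. Testing (3.2) with $\overline z$ gives $\int|\nabla z|^2=k^2\int|z|^2$. On the other hand,

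$$\|z\|_{L^2}\le C\|\nabla z\|_{L^1}\le C|Z|^{1/2}\|\nabla z\|_{L^2}\le C\sqrt t\,\|\nabla z\|_{L^2}.$$

For small $t_0$ this forces $z=0$. Thus $u_K$ and $\nabla u_K$ vanish a.e. on $Z$.

Now let $\sigma'\in\ker P$ and $v=E\overline{\sigma'}$. Then $v=0$ $\mu$-a.e. Since $\sigma[u]=h-a(u_K,\cdot)$ and $\eta_\delta v=v$ q.e. on $K$,

$$(\sigma[u],\sigma')_E=\langle\sigma[u],\eta_\delta v\rangle=-a(u_K,\eta_\delta v).$$

By Lemma 5.1, the right-hand side tends to $-\int_Z(\nabla u_K\cdot\nabla v-k^2u_Kv)\,dx=0$. This completes the proof of Proposition 3.2. ∎
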